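# Eliminating Unfounded Set Checking for HEX-Programs with External Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A HEX solver must ensure that a model candidate does not justify itself through external sources. This unfounded set check is known to be dispensable if no dependency cycle passes through an external atom. We extend the criterion to all finite ground programs by means of a number ρ, which is read off the dependency structure and equals 1 exactly if there is no such cycle. The check needs at most ρ − 1 external calls for each pair of a head atom and an external body literal. It can also be eliminated, by rewriting the program into a disjunctive one in time ρ times a polynomial. For black-box sources, both bounds are optimal up to a polynomial for every single dependency structure: some program with that structure needs ρ^{1/16} − 1 calls, and as many ground external atoms in every check-free rewriting. This characterizes the classes of dependency structures for which the check can be eliminated at polynomial cost. The lower bound rests on a counting theorem for directed graphs.

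**Keywords:** Answer Set Programming, External Sources, Unfounded Sets, FLP Semantics

## 1 Introduction

HEX-programs [7] let the rules of an answer set program consult external sources, whose input may in turn be defined by the rules. Their answer sets are based on the FLP reduct [9] and are commonly computed in two steps. First, an ordinary solver produces a candidate in which the values of the external atoms are guessed, and the guesses are compared with the sources. Second, the candidate is searched for an unfounded set (UFS). This *UFS check* evaluates the sources under subsets of the candidate, of which there are exponentially many.

Eiter, Fink, Krennwallner, Redl and Schüller [4, Corollary 1] proved that the second step is unnecessary for programs without *e-cycles*; see also [5]. These are dependency cycles through the input of an external atom, on which ordinary dependencies may be traversed in either direction. Eiter and Kaminski [8] sharpened the criterion by working with directed cycles and by deleting edges on the basis of semantic information about the sources.

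These results leave open what can be saved inside a component whose e-cycles are real. We answer this question in terms of the *skeleton* of a finite ground program, which records its ordinary dependencies and the input sets of its external literals. Our contributions are as follows.

- We define the *return number* $\rho$ of a skeleton and show that $\rho-1$ calls per pair of a head atom and an external body literal suffice for the UFS check. Moreover, every program can be rewritten, in time $\rho$ times a polynomial, into a disjunctive program that needs no check (Theorem 1). The criteria above are contained in the case $\rho=1$.

- We prove that *every* skeleton is the skeleton of a program, without negation or disjunction, that needs $\rho^{1/16}-1$ calls to black-box sources. Each check-free rewriting of it has at least that many ground external atoms. If disjunction is allowed, a bound with a smaller exponent and a polynomial loss holds even for sources known to be monotone (Theorem 3). Hence, for a class of skeletons, the check can be eliminated at polynomial cost if and only if $\rho$ is polynomially bounded.

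- For the lower bound we show that every rooted directed graph with $c$ connected vertex sets, in the sense of Section 4, has a spanning tree in which at least $c^{1/16}$ of them remain connected (Theorem 2).

Cost means the number of external calls or the size of a rewriting. The ordinary solver still performs its own minimality test, and we make no claim about its running time.

## 2 Preliminaries

**Syntax.** A *program* $\Pi$ is a finite set of ground rules
$$a_1\lor\dots\lor a_k\leftarrow b_1,\dots,b_m,\ \mathrm{not}\ b_{m+1},\dots,\mathrm{not}\ b_n,$$
where the $a_i$ are ordinary atoms and each $b_j$ is an ordinary atom or an external atom $\&g[\mathbf p](\mathbf c)$. We write $H(r)$ and $B(r)$ for the head and body of a rule $r$, and $B_o^+(r)$ for the set of its unnegated ordinary body atoms. The set of ordinary atoms of $\Pi$ is $V$, and interpretations are subsets of $V$.

**External sources.** The value of an external atom $e$ under $A\subseteq V$ is supplied by its source. As usual, the source sees the extensions of the input predicates but not their names. The value depends only on $A\cap I(e)$, where the *input set* $I(e)$ consists of the atoms in $V$ over the input predicates. If a smaller set is known to suffice, as in [8], it may be declared as $I(e)$ instead. We put $I(\mathrm{not}\ e)=I(e)$.

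An external atom may also be declared monotone or antimonotone. Apart from such declarations, the sources are black boxes. A *behaviour* is any choice of their values that respects the declarations, and algorithms must be correct for all behaviours. A *call* evaluates one ground external atom under one interpretation.

An external literal is *passive* if it is $e$ with $e$ declared antimonotone, or $\mathrm{not}\ e$ with $e$ declared monotone. All other external literals are *critical*. A passive literal that is true under $A$ is true under all subsets of $A$.

**Semantics and evaluation.** An *answer set* of $\Pi$ is an interpretation $A$ that is a minimal model of $f\Pi^A=\{r\in\Pi\mid A\models B(r)\}$. Let $A$ be a model of $\Pi$. A set $U\subseteq A$ is *unfounded* wrt. $A$ if every rule $r$ with $H(r)\cap U\neq\emptyset$ satisfies
$$A\not\models B(r),\qquad A\setminus U\not\models B(r),\qquad\text{or}\qquad H(r)\cap(A\setminus U)\ne\emptyset .$$
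This says precisely that $A\setminus U$ is a model of $f\Pi^A$. So $A$ is an answer set iff it has no nonempty unfounded subset.

The *guessing program* $\hat\Pi$ replaces each external atom $e$ by a new ordinary atom $\hat e$ and adds $\hat e\lor\hat e'\leftarrow$, where $\hat e'$ is also new. A *compatible set* is an answer set $\hat A$ of $\hat\Pi$ in which each $\hat e$ has the value of $e$ under $A=\hat A\cap V$. We call such an $A$ a *candidate*. Every candidate is a model of $\Pi$, and every answer set is a candidate [4]. The UFS check decides whether a given candidate is an answer set.

**Definition 1 (Check-free Rewriting).** A *check-free rewriting* of $\Pi$ is a program $\Pi^*$ over the same sources such that, for every behaviour, the restrictions to $V$ of the compatible sets of $\Pi^*$ are exactly the answer sets of $\Pi$.

In these terms, the criteria of [4, 8] identify programs that are check-free rewritings of themselves.

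## 3 Bounding the Cost of the UFS Check

Rather than asking whether the input of an external literal depends on the head of its rule, we count the sets of input atoms that can do so together.

**Definition 2 (Skeleton).** For $r\in\Pi$ and $a\in H(r)$, there is an *ordinary edge* $a\to b$ for each $b\in B_o^+(r)$, and a *port* $(a,I(L))$ for each critical literal $L\in B(r)$. The *skeleton* of $\Pi$ consists of $V$, the ordinary edges and the ports. Its *dependency graph* $G$ has the ordinary edges and, for each port $(a,I)$, an *e-edge* from $a$ to each atom in $I$.

**Definition 3 (Return Set).** A *return set* of a port $(a,I)$ is a set $X\subseteq I$ such that every $x\in X$ has a directed path to $a$ in $G$, possibly of length 0, that contains no atom of $I\setminus X$. The family of return sets is $\mathcal R(a,I)$. The *return number* $\rho$ is the maximum of $|\mathcal R(a,I)|$ over all ports, and is 1 if there are none.

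The empty set is always a return set. The atoms of $I$ on any path that ends in $a$ form a return set as well. Hence $\rho=1$ iff no directed cycle of $G$ contains an e-edge.

Whether $X$ is a return set can be tested by a graph search. Every nonempty return set $X$ remains one when we remove an element whose shortest path to $a$ outside $I\setminus X$ is longest. All return sets can therefore be listed by adding one atom at a time, with polynomial work per set. In particular, $\rho\le N$ can be decided in time $N$ times a polynomial.

**Example 1.** Consider the rule $a\leftarrow\&g[p]()$, with input set $\{p(1),\dots,p(k)\}$, together with one of the following definitions of $p$.

1. $p(1)\leftarrow a$, and $p(i+1)\leftarrow p(i)$ for $i<k$. The return sets are the initial segments, so $\rho=k+1$.
2. The rules of item 1, together with $p(k)\leftarrow a$, and $p(i)\leftarrow p(i+1)$ for $i<k$. The return sets are the complements of intervals, so $\rho=1+k(k+1)/2$.
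3. $p(i)\leftarrow a$ for all $i$. Here $\rho=2^k$.

Each program has a single strongly connected component, and all its input atoms lie on e-cycles. Neither the criteria of [4, 8] nor the decomposition of [4] tells them apart.

We first show that return sets are the only changes of input that matter.

**Definition 4 (Exposed Set).** Let $A$ be a model of $\Pi$. A set $U$ is *exposed* wrt. $A$ if $\emptyset\neq U\subseteq A$ and, for each $r\in\Pi$ and each $a\in H(r)\cap U$, one of the following holds:

- (E1) $A\not\models B(r)$;
- (E2) $H(r)\cap(A\setminus U)\neq\emptyset$;
- (E3) $B_o^+(r)\cap U\ne\emptyset$;
- (E4) for some critical $L\in B(r)$, the set $X=U\cap I(L)$ is in $\mathcal R(a,I(L))$ and $A\setminus X\not\models L$.

The next proof uses the familiar reduction of unfounded sets to loops [13, 10].

**Lemma 1 (Exposure).** *A model $A$ of $\Pi$ is an answer set iff no set is exposed wrt. $A$.*

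*Proof.* Exposed sets are nonempty and unfounded. Conversely, let $U_0\subseteq A$ be nonempty and unfounded. Let $U$ be a strongly connected component of $G[U_0]$ with no edge to $U_0\setminus U$. We show that $U$ is exposed.

Let $a\in H(r)\cap U$, and suppose that (E1) and (E2) fail. Then $H(r)$ does not meet $A\setminus U_0$ either. So some $L\in B(r)$ is true under $A$ and false under $A\setminus U_0$. This literal is neither passive nor a negated ordinary atom.

If $L$ is an ordinary atom, then $L\in U_0$ and $a\to L$. Hence $L\in U$, and (E3) holds. Otherwise $L$ is critical. As $a$ has an edge to each atom of $I(L)$, the set $X=U\cap I(L)$ equals $U_0\cap I(L)$, so $A\setminus X\not\models L$. Each $x\in X$ has a path to $a$ inside $U$, and this path avoids $I(L)\setminus X$. Thus (E4) holds. ∎

**Theorem 1 (Elimination of the Check).** *Let $\Pi$ be a program with return number $\rho$.*

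*(a) The UFS check for a candidate can be done with at most $\rho-1$ calls for each pair $(a,L)$ of a head atom and a critical body literal of the same rule. If $\rho=1$, every candidate is an answer set.*

*(b) A disjunctive check-free rewriting of $\Pi$ can be constructed, without any calls, in time $\rho\cdot|\Pi|^{O(1)}$. Its compatible sets correspond one-to-one to the answer sets of $\Pi$.*

*Proof.* (a) For each pair $(a,L)$, evaluate $L$ under $A\setminus X$ for all nonempty $X\in\mathcal R(a,I(L))$. The values under $A$ are known from the compatible set $\hat A$. Together these values determine which sets are exposed, and Lemma 1 applies.

If $\rho=1$, then (E4) implies (E1). For an exposed set $U$, conditions (E1)–(E3) would make $\hat A\setminus U$ a model of the reduct of $\hat\Pi$ wrt. $\hat A$. This is impossible, since $\hat A$ is an answer set of $\hat\Pi$.

(b) We guess $A$ and verify by saturation [6] that no set is exposed. All new atoms have fresh predicates. Let $B'(r)$ be $B(r)$ with each $b\in B_o^+(r)$ replaced by $\mathrm{not}\ \bar b$. For each pair $(a,L)$ as in (a) and each $X\in\mathcal R(a,I(L))$, let $L^X$ be $L$ with fresh copies of its input predicates, and let $b^{L,X}$ be the corresponding copy of an atom $b$.

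The program $\Pi^*$ has the following rules, for all $b\in V$, $r\in\Pi$, $a\in H(r)$ and all such $L,X$. A set in a body stands for the conjunction of its members.

1. $b\leftarrow\mathrm{not}\ \bar b$; $\quad\bar b\leftarrow\mathrm{not}\ b$; $\quad b^{L,X}\leftarrow\mathrm{not}\ \bar b\ $ if $b\in I(L)\setminus X$.
2. $\leftarrow B'(r),\{\mathrm{not}\ h\mid h\in H(r)\}$.
3. $\mathit{in}_b\lor \mathit{out}_b\leftarrow$; $\quad \mathit{in}_b\leftarrow \mathit{sat}$; $\quad \mathit{out}_b\leftarrow \mathit{sat}$; $\quad\leftarrow\mathrm{not}\ \mathit{sat}$.
4. $\mathit{sat}\leftarrow\{\mathit{out}_v\mid v\in V\}$; $\quad \mathit{sat}\leftarrow \mathit{in}_b,\mathrm{not}\ b$.
5. $\mathit{off}_b\leftarrow \mathit{in}_b$; $\quad \mathit{off}_b\leftarrow\mathrm{not}\ b$.
6. $\mathit{ok}_{L,X}\leftarrow L^X$; $\quad \mathit{ok}_{L,X}\leftarrow \mathit{out}_b\ $ if $b\in X$; $\quad \mathit{ok}_{L,X}\leftarrow \mathit{in}_b\ $ if $b\in I(L)\setminus X$.
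7. $\mathit{sat}\leftarrow \mathit{in}_a,\ B'(r),\ \{\mathit{off}_h\mid h\in H(r)\},\ \{\mathit{out}_v\mid v\in B_o^+(r)\},\ \{\mathit{ok}_{L,X}\mid L\in B(r)\text{ critical},\ X\in\mathcal R(a,I(L))\}$.

The time bound follows from the enumeration of return sets.

For correctness, split the guessing program of $\Pi^*$ as in [12], with group 1 and the guessing rules at the bottom. The answer sets of the bottom part that agree with the sources correspond one-to-one to the sets $A\subseteq V$. In the one for $A$, the literal $L^X$ has the value of $L$ under $A\setminus X$. Group 2 requires $A$ to be a model of $\Pi$. For fixed $A$, the other rules reduce to a positive ordinary program $P_A$ and the constraint $\leftarrow\mathrm{not}\ \mathit{sat}$.

For $U\subseteq V$, let $M_U$ be the closure of $\{\mathit{in}_b\mid b\in U\}\cup\{\mathit{out}_b\mid b\in V\setminus U\}$ under the nondisjunctive rules of $P_A$. Each $M_U$ is a model of $P_A$, and each model contains some $M_U$. Those $M_U$ that contain $\mathit{sat}$ coincide and include all the others. Hence $P_A$ has a minimal model containing $\mathit{sat}$ iff $\mathit{sat}\in M_U$ for all $U$, and this model is then unique.

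Finally, consider a first derivation of $\mathit{sat}$ in $M_U$. Group 4 provides one iff $U=\emptyset$ or $U\not\subseteq A$. Without using $\mathit{sat}$, the atom $\mathit{off}_h$ is derivable iff $h\notin A\setminus U$, and $\mathit{ok}_{L,X}$ is derivable iff $U\cap I(L)\ne X$ or $A\setminus X\models L$. So rule 7 provides a first derivation iff $a\in U$ and (E1)–(E4) all fail for $r$ and $a$. Thus $\mathit{sat}\in M_U$ iff $U$ is not exposed, and Lemma 1 completes the proof. ∎

## 4 Graph Decomposition

To show that the calls in Theorem 1 are needed, we want a single program in which many return sets matter at once. We cannot simply make each atom depend on all its successors in $G$, because other cycles would then create unfounded sets of their own. We will use the dependencies along a spanning tree instead. This section shows that a suitable tree retains a fixed power of the number of return sets.

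A *flow graph* $D$ is a finite directed graph with a root $o$ from which all vertices are reachable. Paths are simple, and $|Q|$ is the number of vertices of a path $Q$. Trees are directed away from their roots, and each vertex counts as its own descendant.

A vertex set $S$ is *connected* if $o\in S$ and every vertex of $S$ is reachable from $o$ inside $S$. Let $c(D)$ be the number of connected sets. The *frontier* of $S$ consists of the vertices outside $S$ that have an in-neighbour in $S$.

**Definition 5 (Fan).** A *fan* consists of a connected set $S$ and disjoint paths $Q_1,\dots,Q_m$ outside $S$, its *legs*, each of which is empty or starts in the frontier of $S$. Its *value* is $\prod_i(|Q_i|+1)$. The largest value of a fan is $w(D)$.

Every fan extends to a spanning tree in which $S$, together with any initial segments of the legs, is connected. So some spanning tree $T$ has $c(T)\ge w(D)$.

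**Theorem 2 (Counting Connected Sets).** *Every flow graph satisfies $c(D)\le w(D)^{16}$.*

We prepare the proof with two lemmas. A vertex $v$ *dominates* $u$ if it lies on every path from $o$ to $u$. In that case no path from $o$ uses an arc $(u,v)$. Deleting all such arcs preserves $c(D)$ and does not increase $w(D)$. Until the end of the proof of Theorem 2, we therefore assume that $D$ has no such arcs, and that it has at least two vertices.

Write $w=w(D)$, and let $\ell\ge1$ be the largest size of the frontier of a connected set. Taking frontier vertices as legs gives
$$2^\ell\le w.$$
Every tree in $D$ with root $o$ has at most $\ell$ leaves, because they lie in the frontier of its set of inner vertices. Consequently it has fewer than $\ell$ vertices with several children, and fewer than $2\ell$ vertices with a sibling.

A non-root vertex $v$ is *loose* in a spanning tree if it has an in-neighbour in $D$ that is neither its parent nor its descendant. The following lemma and its proof are adapted from Daligault and Thomassé [3].

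**Lemma 2 (Loose Vertices).** *Every spanning tree $T$ has fewer than $6\ell$ loose vertices.*

*Proof.* Take a preorder of $T$ and the preorder that visits all children in the opposite order. A non-descendant of $v$ precedes $v$ in at least one of them. So in one of the two orders, a loose vertex has two earlier in-neighbours. Fix one order, let $k$ vertices have two earlier in-neighbours, and choose such a pair for each. It suffices to show $k<3\ell$.

Let $N$ be the number of vertices. Let $Z$ consist of the vertices that are not the parent of any of the other $N-1-k$ non-root vertices. Then $|Z|\ge k+1$. The chosen pairs inside $Z$ form an undirected graph on $Z$ of average degree $d<2$. By Turán's theorem, it has an independent set $Y$ with $|Y|\ge|Z|/(d+1)>k/3$.

Every non-root vertex has an earlier in-neighbour outside $Y$. Using these as parents gives a spanning tree in which all vertices of $Y$ are leaves. Hence $k<3\ell$. ∎

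Next we divide $D$ into parts that can be entered only at their ends. They extend the weak bipaths of [3] to graphs in which vertices other than the root may dominate other vertices.

**Definition 6 (Corridor).** A *corridor* is a sequence $P_1,\dots,P_t$ of $t\ge1$ disjoint nonempty paths, its *blocks*, where $P_i$ leads from $u_i$ to $z_i$, such that:

- $(z_i,u_{i+1})$ and $(z_{i+1},u_i)$ are arcs for all $i<t$. These arcs and the arcs of the blocks are called *inner*.
- Every other arc that ends in a vertex of the corridor ends in $u_1$ or $u_t$.

A corridor has the two *traversals* $P_1P_2\cdots P_t$ and $P_tP_{t-1}\cdots P_1$, both of which are paths. A path of inner arcs that starts in $u_1$ or $u_t$ is an initial segment of the respective traversal.

**Lemma 3 (Corridor Decomposition).** *The non-root vertices can be partitioned into at most $48\ell$ corridors, at most $16\ell$ of which have more than one block.*

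*Proof.* By a theorem of Georgiadis and Tarjan [11], every flow graph has spanning trees $T_1,T_2$ such that, for each vertex $u$, the two tree paths from $o$ to $u$ share only dominators of $u$. Let $p_1,p_2$ be their parent functions. Call a vertex *special* if it is the root, is loose in one of the trees, or has a sibling in one of them. By Lemma 2, at most $16\ell$ vertices are special.

Let $v$ be non-special and let $u$ be an in-neighbour of $v$. Since $v$ does not dominate $u$, in one of the trees $u$ is not a descendant of $v$. As $v$ is not loose, $u$ is its parent there. So $p_1(v)$ and $p_2(v)$ are the only in-neighbours of $v$. Call $v$ a *follower* if they are equal, and *two-sided* otherwise. Again because $v$ is not loose:

(∗) If $v$ is two-sided, then $p_2(v)$ is a $T_1$-descendant of $v$, and $p_1(v)$ is a $T_2$-descendant of $v$.

A follower is the only child of its parent in both trees. The arcs into followers thus partition the vertices into paths common to both trees, which will be our blocks. Call a block special or two-sided according to its first vertex. In either tree, the parent of a non-follower is the last vertex of a block.

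A two-sided vertex has no sibling in $T_1$. Hence the two-sided blocks fall into disjoint maximal sequences $P_1,\dots,P_t$ with $p_1(u_{i+1})=z_i$ for $i<t$. Each sequence is preceded in $T_1$ by a different special block, so there are at most $16\ell$ sequences. For $i<t$ we have:

- (α) The $T_1$-descendants of $u_i$ outside $P_i$ are the $T_1$-descendants of $u_{i+1}$.
- (β) The vertex $u_i$ is a proper $T_2$-descendant of $u_{i+1}$.

Statement (α) holds because each vertex of $P_i$ has just one child in $T_1$. For (β), the $T_2$-path to $z_i$ contains $u_{i+1}$ by (∗), and it ends with $P_i$, which does not contain $u_{i+1}$.

We claim that $p_2(u_i)=z_{i+1}$ for $i\le t-2$. Let $x=p_2(u_i)$, which lies outside $P_i$. By (∗) and (α), $x$ is a $T_1$-descendant of $u_{i+1}$, and by (β) it is also a $T_2$-descendant of $u_{i+1}$. So $u_{i+1}$ dominates $x$.

Suppose $x\notin P_{i+1}$. Then $x$ is a $T_1$-descendant of $u_{i+2}$ by (α). Follow $T_2$ from $o$ to $u_{i+2}$, and then $T_1$ to $x$. The first part avoids $u_{i+1}$ by (β). The second avoids it because $u_{i+1}$ is a proper $T_1$-ancestor of $u_{i+2}$. This contradicts domination. Hence $x\in P_{i+1}$, and $x=z_{i+1}$ since $x$ is the parent of a non-follower.

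By the claim, $P_1,\dots,P_{t-1}$ is a corridor whenever $t\ge2$. Each last block $P_t$ is a corridor by itself. So is each special block, after deleting $o$ from its block and discarding that block if it becomes empty. There are at most $16\ell$ corridors of each of these three kinds. ∎

*Proof of Theorem 2.* We encode each connected set by at most $\ell$ records, bound the cost of these records by means of two fans, and then count the possible encodings.

*Step 1: Encoding.* Fix a partition as in Lemma 3. For each connected set $S$, fix a tree $T_S$ in $D$ with root $o$ and vertex set $S$. Deleting its non-inner arcs splits $S\setminus\{o\}$ into subtrees, each rooted at a vertex $u_1$ or $u_t$ of some corridor. Each subtree is therefore an initial segment of a traversal, and we call it an *arm*. A corridor has at most two arms, and at most one if it has a single block.

The *anchor* of an arm is the $T_S$-parent of its first vertex. Order the arms by the depth of their first vertices, breaking ties arbitrarily. The anchor of an arm is then $o$ or lies on an earlier arm.

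A corridor is *active* if it meets the frontier of $S$, so at most $\ell$ corridors are active. For each active corridor $K$ we write a *record*, consisting of the name of $K$, its number of arms, and the following data.

- *No arm.* There are no further data. The record has *cost* 1.
- *One arm.* We note the end at which it starts and $g=|K\setminus S|\ge1$. The cost is $g+1$.
- *Two arms.* We note the end at which the earlier arm starts, and number the blocks $P_1,\dots,P_t$ from that end. An arm contains the first vertex of every block it meets. So if the later arm ends in $P_j$, the earlier arm ends before $P_j$. We note
$$d=t-j+1,\qquad g=|(P_1\cup\dots\cup P_{j-1})\setminus S|,\qquad g'=|P_j\setminus S|.$$
Here $d\ge 1$ and $(g,g')\neq(0,0)$. The cost is $d(g+1)(g'+1)$.

A record determines $K\setminus S$. The union of these sets over the active corridors contains the frontier of $S$ and is disjoint from $S$. Thus $S$ consists of the vertices that are reachable from $o$ without entering this union, and the set of records determines $S$.

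*Step 2: The product of the costs is at most $w^3$.* The vertices counted by one of the numbers $g$ or $g'$ form a possibly empty path that continues an arm. These paths are the legs of a fan on $S$. So the product of all factors $g+1$ and $g'+1$ is at most $w$.

It remains to bound the product of the numbers $d=d_K$ over the active corridors $K$ with two arms. In such a corridor, the $d_K-1$ blocks $P_{j+1},\dots,P_t$ lie on the later arm and do not contain its last vertex. Mark those that contain an anchor, and let $m_K$ be their number. An anchor in such a block has at least two children in $T_S$, so $\sum_K m_K<\ell$.

The unmarked blocks among $P_{j+1},\dots,P_t$ form at most $m_K+1$ runs of consecutive blocks. Let $J_K$ be the union of a run with the largest number $q$ of blocks; if there is no run, put $J_K=\emptyset$ and $q=0$. Then $d_K-1\le m_K+(m_K+1)q$, and hence
$$d_K\le(m_K+1)(q+1)\le2^{m_K}(|J_K|+1).$$

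Obtain $S'$ from $S$ by replacing $S\cap K$ with $K\setminus J_K$ in all these corridors simultaneously. All anchors belong to $S'$. We show, by induction along the order of the arms, that all vertices of $S'$ on an arm are reachable from $o$ inside $S'$. The anchor of the current arm is reachable by the induction hypothesis.

- If the arm is not the later arm of a modified corridor, it lies entirely in $S'$ and is reached from its anchor. If it is the earlier arm of a modified corridor $K$, then continuing along $P_1\cdots P_t$ also reaches all blocks before $J_K$, or all of $K$ if $J_K=\emptyset$.
- If it is the later arm of a modified corridor, only the blocks after $J_K$ remain to be reached. They form an initial segment of this arm and are reached from its anchor.

The argument has also reached the vertices of $S'\setminus S$, so $S'$ is connected. Each nonempty $J_K$ is a subpath of $P_1\cdots P_t$ whose predecessor lies in $S'$. The $J_K$ are therefore the legs of a fan on $S'$, and
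$$\prod_K d_K\le2^\ell\prod_K(|J_K|+1)\le w^2 .$$

*Step 3: Counting.* Let $\zeta=\sum_{i\ge1}i^{-2}<1.645$. For a corridor with one block, the sum of $\mathrm{cost}^{-2}$ over all its possible records is at most $\zeta<2$. For any other corridor it is at most
$$1+2(\zeta-1)+2\zeta(\zeta^2-1)=2\zeta^3-1<8 .$$
By Lemma 3, the sum over all corridors is at most $2\cdot48\ell+6\cdot16\ell=192\ell$.

Give each possible record the weight $\mathrm{cost}^{-2}/192$, and each set of records the product of the weights of its members. The weights of the records sum to at most $\ell$. Since $1+x\le\exp(x)$, the weights of all sets of records sum to at most $\exp(\ell)$. By Steps 1 and 2, distinct connected sets have distinct sets of records, each of weight at least $192^{-\ell}w^{-6}$. Therefore
$$c(D)\le192^\ell\exp(\ell)\,w^6\le2^{10\ell}w^6\le w^{16}.\qquad∎$$

A source sees only its input atoms, so we need a version of the theorem for a set $W$ of non-root vertices of an arbitrary flow graph $D$. A *trace* of $D$ is a set $S\cap W$ with $S$ connected. The *torso* $D_W$ has the vertices $W\cup\{o\}$. It has an arc $(x,y)$, for $y\in W$ and $x\ne y$, if $D$ has a path from $x$ to $y$ with no inner vertex in $W\cup\{o\}$. The connected sets of $D_W$ are exactly the traces of $D$ with $o$ added.

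**Proposition 1 (Traces of a Tree).** *If $D$ has $\tau$ traces, then some spanning tree of $D$ has at least $\tau^{1/16}$ traces.*

*Proof.* Choose a spanning tree $F$ of $D_W$ with $c(F)$ maximum. By Theorem 2, $c(F)\ge w(D_W)\ge\tau^{1/16}$. Represent each arc of $F$ by a path of $D$ as in the definition of the torso.

We claim that the paths for arcs $(x,y)$ and $(x',y')$ with $x\ne x'$ have no common inner vertex. Suppose they have one. Then $(x,y')$ and $(x',y)$ are arcs of $D_W$ too, unless they are loops.

First let $x'$ be a descendant of $y$ in $F$. Make $x$ the parent of $y'$. All connected sets stay connected, and the path to $x$ together with $y'$ becomes connected. This contradicts maximality. The case that $x$ is a descendant of $y'$ is symmetric.

Otherwise the subtrees at $y$ and $y'$ are disjoint, and $x,x'$ lie in the tree $F_0$ that remains after removing them. Let $\alpha,\alpha'\ge2$ count the subsets of the two subtrees that are closed under taking parents within the subtree, including the empty set. Let $p$ count the connected sets of $F_0$ that contain $x$ but not $x'$, and define $p'$ symmetrically. We may assume $p\ge p'$. Then $p>0$, since one of the tree paths to $x$ and $x'$ misses the other vertex. Making $x$ the parent of $y'$ changes $c(F)$ by
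$$(p\alpha\alpha'+p')-(p\alpha+p'\alpha')=(\alpha'-1)(p\alpha-p')>0,$$
which is again a contradiction.

For each $x$, the union of the paths from $x$ to its children contains a tree with root $x$ that has these children as leaves. By the claim, these trees meet only in $W\cup\{o\}$, so together they form a tree with root $o$. Extend it to a spanning tree $T$ of $D$. Then $T_W=F$, and $T$ has $c(F)$ traces. ∎

## 5 Optimality of the Bound

We now turn the tree of Proposition 1 into a program. The atoms of a skeleton are regarded as nullary predicates, so that any set of them can be the input set of an external atom.

**Theorem 3 (Lower Bound).** *Let $\Sigma$ be a skeleton with $n$ atoms and return number $\rho>1$. In each of the following cases there is a program with skeleton $\Sigma$, of size polynomial in that of $\Sigma$, for which every deterministic UFS check makes at least $q$ calls in the worst case, and every check-free rewriting has at least $q$ ground external atoms.*

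*(a) The program has no negation, no disjunction and no monotonicity declarations, and $q=\rho^{1/16}-1$.*

*(b) The program has no negation but may have disjunctive facts, all its external atoms are declared monotone, and $q=\rho^{1/512}/\sqrt{n+1}-1$.*

*Proof.* Let $(a,I)$ be a port with $\rho$ return sets, and let $C$ be the set of atoms with a path to $a$ in $G$. Form a flow graph by reversing the edges of $G[C]$ and adding a root $o$ with the single arc $(o,a)$. Its traces on $W=I\cap C$ are exactly the return sets of $(a,I)$. By Proposition 1, it has a spanning tree $T$ whose family $\mathcal X$ of traces satisfies $|\mathcal X|\ge\rho^{1/16}$.

*The program.* For each port $(v,J)$, take an external atom $e_{v,J}$ with input set $J$ and a source of its own. Write $e=e_{a,I}$. Define a body $\beta_v$ for each atom $v$ as follows.

- If $v\notin C$, then $\beta_v$ is empty.
- If $v=a$, then $\beta_v=e$.
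- Otherwise let $u$ be the parent of $v$ in $T$. If $v\to u$ is an ordinary edge, then $\beta_v=u$. If not, then $\beta_v=e_{v,J}$ for some port $(v,J)$ with $u\in J$.

The program has the rule $v\leftarrow\beta_v$ for each atom $v$, the rule $v\leftarrow\beta_v,u$ for each ordinary edge $v\to u$, and the rule $v\leftarrow\beta_v,e_{v,J}$ for each port $(v,J)$. Its skeleton is $\Sigma$.

*The behaviours.* If $v\ne a$ and $\beta_v$ is an external atom, let it be true iff the parent of $v$ is true. Let all remaining external atoms except $e$ be constantly true. The behaviour of $e$ is given by a family $\mathcal F$ of subsets of $I$ with $\emptyset\in\mathcal F$: it is true under $V\setminus U$ iff $U\cap I\in\mathcal F$.

For each such $\mathcal F$, the interpretation $V$ is a candidate. Indeed, all external atoms are true under $V$, and the guessing program then derives the atoms of $C$ along $T$, while the others are facts. A set $U$ is unfounded wrt. $V$ iff $\beta_v$ is false under $V\setminus U$ for each $v\in U$. Therefore:

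(†) A nonempty set $U$ is unfounded wrt. $V$ iff $U\cup\{o\}$ is connected in $T$ and $U\cap I\notin\mathcal F$.

*The adversary.* Suppose that $V$ is an answer set under $\mathcal F$, but is not one under $\mathcal F\setminus\{X\}$ for each of at least $q$ nonempty sets $X\in\mathcal F$. Suppose also that all these behaviours respect the declarations. The behaviours $\mathcal F$ and $\mathcal F\setminus\{X\}$ differ in a single value, namely that of the source of $e$ on input $I\setminus X$. A check that accepts $V$ under $\mathcal F$ must ask for each of these values, as it would otherwise accept $V$ under some $\mathcal F\setminus\{X\}$ as well.

Similarly, under $\mathcal F$ a check-free rewriting has a compatible set whose restriction to $V$ is $V$. Its compatibility depends on one source value for each ground external atom. With fewer than $q$ such atoms, it would remain compatible under some $\mathcal F\setminus\{X\}$, contrary to Definition 1. It remains to exhibit $\mathcal F$.

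(a) Take $\mathcal F=\mathcal X$. By (†), $V$ is an answer set, and it ceases to be one when any of the $|\mathcal X|-1$ nonempty members is removed.

(b) Apply Theorem 2 to the tree $T_W$. It has a fan with connected set $S$, legs $Q_1,\dots,Q_{2m}$ and value at least $\rho^{1/256}$. Here we pad with empty legs if necessary, and sort the legs so that their lengths satisfy $k_1\ge\dots\ge k_{2m}$. Shorten each $Q_{2j-1}$ to its first $k_{2j}$ vertices.

For each $j$, write $k=k_{2j}$, $Q_{2j-1}=x_1\cdots x_k$ and $Q_{2j}=y_1\cdots y_k$, and add to the program
$$x_i\lor y_{k+1-i}\leftarrow\qquad(1\le i\le k).$$
Also add as facts all atoms of $W$ that lie neither in $S$ nor on the remaining legs. The skeleton is unchanged, and $V$ is still a candidate. In (†), the set $U$ must now in addition contain no entire head of an added rule.

Every $X\in\mathcal X$ meets each leg in an initial segment. It contains no entire head of an added rule iff it lies within $S$ and the legs and, for each $j$, its segments on the $j$th pair of legs have total length at most $k_{2j}$. The maximal sets of this kind consist of $S\setminus\{o\}$ and segments of total length exactly $k_{2j}$ on each pair. Their number is $M=\prod_j(k_{2j}+1)$. As the lengths are sorted,
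$$(n+1)M^2\ge(k_1+1)M^2\ge\prod_i(k_i+1)\ge\rho^{1/256}.$$

Let $\mathcal F$ consist of all subsets of these $M$ sets. Then $V$ is an answer set, and it ceases to be one when a nonempty maximal member is removed. There are at least $M-1$ such members. All the families involved are closed under subsets, so $e$ is monotone in each case, and so are the other external atoms. ∎

**Example 2 (cont'd).** The first and third programs of Example 1 already have the form used in the proof, with $\mathcal X$ containing all return sets. They need exactly $k$ and $2^k-1$ calls, respectively. The bound $\rho-1$ of Theorem 1(a) is thus attained for every value of $\rho$.

Theorems 1 and 3 together give the following characterization.

**Corollary 1.** *For a skeleton $\Sigma$, the UFS check can be skipped for all programs with skeleton $\Sigma$ and all behaviours iff $\rho=1$. For a class $\mathcal C$ of skeletons, the following are equivalent:*

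1. *On $\mathcal C$, the return number is bounded by a polynomial in the size of the skeleton.*
2. *For programs with a skeleton in $\mathcal C$, the UFS check can be done with polynomially many calls.*
3. *These programs have check-free rewritings of polynomial size.*
4. *Such rewritings can be computed in polynomial time.*

*The equivalence remains valid if the given programs are restricted to those without negation and disjunction. It also remains valid if they are instead restricted to the possibly disjunctive programs whose external atoms are all declared monotone.*

*Proof.* If $\rho=1$, the check can be skipped by Theorem 1(a). If $\rho>1$, then $\mathcal X$ in the proof of Theorem 3(a) has a nonempty member $X$. Under $\mathcal X\setminus\{X\}$, the candidate $V$ is not an answer set.

The size of a skeleton is polynomial in that of its program. So statement 1 implies 2 and 4 by Theorem 1, and 4 implies 3. Each of 2 and 3 implies 1 by Theorem 3(a), or by Theorem 3(b) in the monotone case. ∎

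## 6 Conclusion

The absence of e-cycles is the first level of a scale, given by the return number. For every skeleton, this number determines up to a polynomial both the worst-case number of calls to black-box sources in the UFS check and the size of a ground rewriting that eliminates the check.

The closest earlier results are the criteria of [4, 5, 8]. We claim no novelty for sufficiency in the case $\rho=1$. It is the criterion of Eiter and Kaminski [8], combined with the omission of antimonotone dependencies, which Alviano, Faber and Gebser [1] use for aggregates. Redl [14] also removes external atoms by saturation. His inlining requires a complete family of support sets for the source, and its size is governed by that family. Our rewriting needs no description of the source, and its size is governed by the program. Evaluating aggregates on copies of their input atoms appears in the compilation of Alviano and Leone [2]. On the graph side, we rely on the spanning trees of [11] and on the structural ideas of [3], whose subject is the number of leaves of a tree. The count of connected sets in Theorem 2 is, to our knowledge, new.

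Several questions remain. We have not optimized the exponents, and the best one in Theorem 2 is open. Our lower bounds concern the hardest program with a given skeleton, so criteria that inspect the rules or the candidate more closely can do better on particular programs. We have also not treated declarations of monotonicity in individual input parameters. Finally, the return numbers that arise in applications, and the effect of the rewriting on solving time, have yet to be measured.
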